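\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\regret}{\mathrm{regret}}
\newcommand{\tL}{\widetilde{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Bandit Principal Component Analysis by Polarization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a one-page proof of the regret bounds of Kot\l owski and Neu for bandit PCA,
including the bound $O(d\sqrt{rT\log T})$ for $T$ rounds of $d\times d$ losses with
average squared Frobenius norm $r$. The learner writes its density matrix as a sum of
outer products of unnormalized vectors and draws one of these vectors with probability
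equal to its squared length. The polarization identity then estimates all entries of the
loss matrix by one formula. A single scheme replaces the two original ones, needs no
forced exploration, and is analyzed without case distinctions. The guarantees hold
against adaptive adversaries, the constants are no worse, and a round still takes
$\widetilde O(d)$ time.
\end{abstract}

\section{Introduction}

Suppose that a symmetric matrix $L\in\mathbb{R}^{d\times d}$ can be accessed only through
measurements $w^\top Lw$ along unit vectors $w$. When $L$ has rank one, these are the
intensity measurements of phase retrieval. In \emph{bandit PCA}, introduced by
\citet{KN19}, a learner takes one such measurement $\ell_t=w_t^\top L_tw_t$ per round and
pays its value, while an adversary keeps changing the matrix $L_t$.

The main result of \citet{KN19} is that an efficient learner can achieve regret
$O(d\sqrt{rT\log T})$, where $r\le d$ is the average squared Frobenius norm of the losses.
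In its precise form, the result consists of two bounds for two algorithms, called
\emph{dense} and \emph{sparse}. For a learning rate $\eta\le\frac1{2d}$, they read
\begin{align}
\regret_T&\le\frac{d\log T}{\eta}+\eta(d^2+1)\sum_{t=1}^T\E[\ell_t^2]+2,
\label{eq:dense}\\
\regret_T&\le\frac{d\log T}{\eta}+8\eta d\sum_{t=1}^T\E\|L_t\|_F^2+2\eta d+2.
\label{eq:sparse}
\end{align}
Both algorithms run mirror descent over density matrices. The difficulty is to draw a
unit vector with a prescribed second moment $W$ so that one measurement gives an unbiased
estimate of $L$ that is small in the local norm at $W$. The original proof takes six
lemmas. It treats diagonal and off-diagonal entries separately in each algorithm, and it
uses a fourth-moment calculation for the dense one and forced exploration for the sparse
one.

In this paper, we prove both bounds from two short lemmas. The idea is to postpone
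normalization. Write $W=\sum_x xx^\top$ with vectors of arbitrary lengths, draw $x$ with
probability $\|x\|^2$, and play $x/\|x\|$. The probability cancels the normalization, so
expectations of measurements become plain sums of the values $x^\top Lx$. We may
therefore use vectors $x=(y\pm z)/2$, for which the difference of the two values is
$y^\top Lz$. This identity also holds when $y=z$, so the diagonal needs no separate
treatment. Moreover, $y$ and $z$ may have different lengths. An eigenvector of $W$ with a
tiny eigenvalue can then be probed often with a small amplitude, instead of rarely with a
large one. This keeps the estimate bounded without forced exploration.

\subsection{Related work}

Online PCA with full information was studied by \citet{WK08} and \citet{NKW16}, and a
stochastic rank-one bandit version by \citet{LH21}. Our closest source is \citet{KN19}.
We keep their log-determinant update, their use of signed pairs of eigenvectors, and
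their fast implementation. What is new is the distribution of the action and the
resulting analysis of the estimator.

We know of two other routes to bounds of this kind. The linear bandit algorithm of
\citet{BCK12}, run on a net of the sphere, gives the worst-case rate
$O(d^{3/2}\sqrt{T\log T})$, but it takes exponential time and its bound does not improve
with $r$. \citet{BOS26} obtain regret $O(\rho\sqrt{dT}\log^3(edT))$ for positive
semidefinite gains of nuclear norm at most $\rho$, and they show that this is optimal up
to logarithmic factors. Their method adds layered exploration, nested epochs and lazily
updated subspaces to the original template, and it retains forced exploration and a
separate estimator for the diagonal.

Our tools are classical. Length-squared sampling is standard in randomized linear algebra
\citep{FKV04}, and it is the usual way to read a decomposition of a density matrix as an
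ensemble of pure states \citep{HJW93}. Lemma~\ref{lem:potential} is the familiar
local-norm bound for a logarithmic barrier \citep{AHR08,FLLST16,KN19}, which we prove
directly. None of our proofs relies on a result from these papers.

\paragraph{Notation.} We write $\ip{A}{B}=\tr(A^\top B)$, $\|A\|_F^2=\ip{A}{A}$ and
$[d]=\{1,\dots,d\}$. A \emph{density matrix} is a symmetric positive semidefinite matrix
of trace one. Throughout, $d,T\ge2$.

\section{Preliminaries}

In each round $t=1,\dots,T$:
\begin{enumerate}
\item the environment chooses a hidden symmetric matrix $L_t$ of spectral norm at most
$1$, which may depend on all earlier rounds;
\item the learner draws a unit vector $w_t$ using fresh randomness;
\item the learner pays $\ell_t=w_t^\top L_tw_t\in[-1,1]$ and observes only this number.
\end{enumerate}
We write $\E_t$ for expectation given $L_t$ and the earlier rounds. The regret is
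\[
\regret_T=\max_{\|u\|=1}\sum_{t=1}^T\E\bigl[\ell_t-u^\top L_tu\bigr],
\]
which never exceeds $2T$.

\section{Algorithm and main results}

The algorithm has a learning rate $\eta>0$ and a parameter $\alpha\in[0,\frac14]$. It
maintains a positive definite density matrix $W_t$.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Algorithm 1.} Set $W_1=I/d$. For $t=1,\dots,T$:
\begin{enumerate}
\item Take an eigendecomposition $W_t=\sum_i\lambda_iu_iu_i^\top$ and set
$q_i=\alpha\lambda_i+(1-\alpha)/d$.
\item Play $w_t$ and form the estimate $\tL_t$ by the scheme of
Section~\ref{sec:sampling}, applied to $(W_t,q)$.
\item Update
\begin{equation}\label{eq:update}
W_{t+1}=\bigl(W_t^{-1}+\eta\tL_t+\beta_tI\bigr)^{-1},
\end{equation}
where $\beta_t\in\mathbb{R}$ makes $W_{t+1}$ a positive definite density matrix.
\end{enumerate}
\end{minipage}}
\end{center}

\subsection{Length-squared sampling}\label{sec:sampling}

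Let $W=\sum_i\lambda_iu_iu_i^\top$ be an eigendecomposition of a positive definite
density matrix, and let $q$ be any probability vector with positive entries. For
$i,j\in[d]$, possibly equal, and $s\in\{-1,1\}$, define
\[
x_{ijs}=\tfrac12\Bigl(\sqrt{\lambda_iq_j}\;u_i+s\sqrt{\lambda_jq_i}\;u_j\Bigr).
\]
Draw the triple $(i,j,s)$ with probability $\|x_{ijs}\|^2$, play
$w=x_{ijs}/\|x_{ijs}\|$, observe $\ell=w^\top Lw$, and set
\[
\tL=\frac{s\,\ell}{\sqrt{\lambda_i\lambda_jq_iq_j}}\cdot
\frac{u_iu_j^\top+u_ju_i^\top}{2}.
\]
The next lemma, proved in Section~\ref{sec:sampling-proof}, is all that we need to know
about this scheme.

\begin{lemma}\label{lem:sampling}
The numbers $\|x_{ijs}\|^2$ sum to one. For any symmetric $L$, with
$B=W^{1/2}\tL W^{1/2}$,
\[
\E[ww^\top]=W,\qquad
\E\tL=L,\qquad
\|B\|_F^2\le\frac{\ell^2}{q_iq_j},\qquad
\E\|B\|_F^2\le d\sum_{k=1}^d\frac{\lambda_k}{q_k}\|Lu_k\|^2 .
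\]
\end{lemma}

\subsection{Upper bounds on the regret}

\begin{theorem}\label{thm:main}
For $0<\eta\le\frac1{2d}$ and $0\le\alpha\le\frac14$, Algorithm~1 is well defined and
\[
\regret_T\le\frac{d\log T}{\eta}
+\eta\sum_{t=1}^T\min\Bigl\{\frac{d^2}{(1-\alpha)^2}\,\E[\ell_t^2],\
\frac d\alpha\,\E\|L_t\|_F^2\Bigr\}+2,
\]
where the second entry of the minimum is omitted if $\alpha=0$.
\end{theorem}

Taking $\alpha=0$ gives \eqref{eq:dense} with $d^2$ in place of $d^2+1$. Taking
$\alpha=\frac14$ gives \eqref{eq:sparse} with $4$ in place of $8$ and without the term
$2\eta d$. Appendix~\ref{app:original} shows that our lemmas also cover the two original
algorithms. The single choice $\alpha=\frac14$ yields all three rates that \citet{KN19}
derive from their bounds.

\begin{corollary}\label{cor:frobenius}
Let $r>0$ satisfy $r\ge\frac1T\sum_t\E\|L_t\|_F^2$. With $\alpha=\frac14$ and
$\eta=\min\bigl\{\sqrt{\log T/(rT)},\frac1{2d}\bigr\}$,
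\[
\regret_T\le5d\sqrt{rT\log T}+2d^2\log T+2 .
\]
If $r\ge1$, then $\regret_T=O(d\sqrt{rT\log T})$. In particular, $r=d$ is always valid
and gives $O(d^{3/2}\sqrt{T\log T})$.
\end{corollary}
\begin{proof}
Use $1/\eta\le\sqrt{rT/\log T}+2d$ in Theorem~\ref{thm:main}. Since $\regret_T\le2T$, the
middle term can be replaced by $\min\{2T,2d^2\log T\}\le2d\sqrt{T\log T}$.
\end{proof}

The condition $r\ge1$ is implicit in \citet{KN19}, where the case $\eta=\frac1{2d}$ is
also settled by the trivial bound.

\begin{corollary}\label{cor:first-order}
Let every $L_t$ be positive semidefinite, and let $\overline L>0$ satisfy
$\overline L\ge\min_{\|u\|=1}\sum_t\E[u^\top L_tu]$. With $\alpha\le\frac14$ and
$\eta=\min\bigl\{\sqrt{\log T/(d\overline L)},\frac1{4d^2}\bigr\}$,
\[
\regret_T\le6d^{3/2}\sqrt{\overline L\log T}+8d^3\log T+4 .
\]
\end{corollary}
\begin{proof}
Here $\ell_t^2\le\ell_t$ and $(1-\alpha)^{-2}\le2$, so Theorem~\ref{thm:main} gives
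$\regret_T\le\frac{d\log T}\eta+2\eta d^2(\regret_T+\overline L)+2$. As
$2\eta d^2\le\frac12$, we get $\regret_T\le\frac{2d\log T}\eta+4\eta d^2\overline L+4$.
Now substitute $\eta$.
\end{proof}

\section{Analysis}

We first bound the regret of the update \eqref{eq:update} for a general estimator, and
then turn to the sampling scheme. We use the inequality
\begin{equation}\label{eq:log}
\log(1+z)\ge z-z^2\qquad\text{for }z\ge-\tfrac23 .
\end{equation}
The difference of the two sides has derivative $z(1+2z)/(1+z)$, so it suffices to check
$z=0$ and $z=-\frac23$. The latter amounts to $\log3\le\frac{10}9$.

\begin{lemma}\label{lem:potential}
Let $W_1=I/d$. Suppose that in each round $\tL_t$ is symmetric, $\E_t\tL_t=L_t$, and
$B_t=W_t^{1/2}\tL_tW_t^{1/2}$ satisfies $\eta\|B_t\|_F\le\frac23$. Then
\eqref{eq:update} is well defined, and for every unit vector $u$,
\[
\sum_{t=1}^T\E\ip{W_t-uu^\top}{L_t}\le
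\frac{d\log T}{\eta}+\eta\sum_{t=1}^T\E\|B_t\|_F^2+2 .
\]
\end{lemma}
\begin{proof}
Let $U=(1-\frac1T)uu^\top+\frac1{dT}I$, and define $\Phi(K)=\ip{U}{K}-\log\det K$ for
$K\succ0$.

The matrix $M=W_t^{-1}+\eta\tL_t=W_t^{-1/2}(I+\eta B_t)W_t^{-1/2}$ is positive definite.
For $\beta>-\lambda_{\min}(M)$, the derivative of $\beta\mapsto\Phi(M+\beta I)$ is
$1-\tr[(M+\beta I)^{-1}]$, which increases from $-\infty$ to $1$. Its unique zero is
$\beta_t$. Thus $\beta_t$ exists and minimizes this function, and
$\Phi(W_{t+1}^{-1})\le\Phi(M)$. Applying \eqref{eq:log} to the eigenvalues of $\eta B_t$
and using $\tr B_t=\ip{W_t}{\tL_t}$, we get
\[
\Phi(M)-\Phi(W_t^{-1})=\eta\ip{U}{\tL_t}-\log\det(I+\eta B_t)
\le\eta\ip{U-W_t}{\tL_t}+\eta^2\|B_t\|_F^2 .
\]
Therefore
\begin{equation}\label{eq:step}
\eta\ip{W_t-U}{L_t}\le\Phi(W_t^{-1})-\E_t\Phi(W_{t+1}^{-1})+\eta^2\,\E_t\|B_t\|_F^2 .
\end{equation}
The potential starts at $\Phi(dI)=d-d\log d$. If $K$ has eigenvalues $\kappa_i>0$, then
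$\Phi(K)\ge\sum_i(\frac{\kappa_i}{dT}-\log\kappa_i)\ge d-d\log(dT)$. Hence the potential
drops by at most $d\log T$ in total. Sum the expectations of \eqref{eq:step}, divide by
$\eta$, and use $\ip{U-uu^\top}{L_t}\le2/T$.
\end{proof}

\subsection{Analysis of the sampling method}\label{sec:sampling-proof}

\begin{proof}[Proof of Lemma~\ref{lem:sampling}]
For all $i,j$, expanding the products gives the parallelogram and polarization identities
\begin{equation}\label{eq:polar}
\sum_{s}x_{ijs}x_{ijs}^\top
=\frac{\lambda_iq_j\,u_iu_i^\top+\lambda_jq_i\,u_ju_j^\top}{2},
\qquad
\sum_{s}s\,x_{ijs}^\top Lx_{ijs}=\sqrt{\lambda_i\lambda_jq_iq_j}\;u_i^\top Lu_j .
\end{equation}
Summing the first identity over $i,j$ gives $\sum_{i,j,s}x_{ijs}x_{ijs}^\top=W$. Taking
the trace shows that the probabilities sum to one. The probability of a triple times its
value of $ww^\top$ is $x_{ijs}x_{ijs}^\top$, so $\E[ww^\top]=W$. (Triples with
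$x_{ijs}=0$ contribute nothing to any of these sums.) Likewise, the probability of a
triple times its value of $\ell$ is $x_{ijs}^\top Lx_{ijs}$, so the second identity gives
\[
\E\tL=\sum_{i,j}(u_i^\top Lu_j)\,\frac{u_iu_j^\top+u_ju_i^\top}{2}=L .
\]
Next, $B=\frac{s\ell}{2\sqrt{q_iq_j}}(u_iu_j^\top+u_ju_i^\top)$, so
$\|B\|_F^2\le\ell^2/(q_iq_j)$ by the triangle inequality. Finally, $\ell^2\le\|Lw\|^2$
and the first identity give
\[
\E\|B\|_F^2\le\sum_{i,j,s}\frac{\|Lx_{ijs}\|^2}{q_iq_j}
=\frac12\sum_{i,j}\Bigl(\frac{\lambda_i}{q_i}\|Lu_i\|^2
+\frac{\lambda_j}{q_j}\|Lu_j\|^2\Bigr)
=d\sum_k\frac{\lambda_k}{q_k}\|Lu_k\|^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $q_i\ge(1-\alpha)/d$, Lemma~\ref{lem:sampling} gives
$\|B_t\|_F\le d|\ell_t|/(1-\alpha)$, and in particular $\eta\|B_t\|_F\le\frac23$. Since
$q_i\ge\alpha\lambda_i$, it also gives $\E_t\|B_t\|_F^2\le\frac d\alpha\|L_t\|_F^2$ when
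$\alpha>0$. Insert both bounds in Lemma~\ref{lem:potential}, and note that
$\E_t\ell_t=\ip{W_t}{L_t}$.
\end{proof}

\subsection{Computational cost}

To sample a triple, draw $i\sim\lambda$ and $j\sim q$ independently and swap them with
probability $\frac12$. Then take $s=1$ if $i=j$, and a uniform sign otherwise. The update
is implemented as in the sparse algorithm of \citet{KN19}, by storing the
eigendecomposition of $W_t$. Adding $\eta\tL_t$ changes $W_t^{-1}$ only on the span of
$u_i$ and $u_j$, so one eigenproblem of size at most $2\times2$ and $O(d)$ operations
restore the decomposition. Adding $\beta_tI$ only shifts the eigenvalues. The smallest
eigenvalue of $W_{t+1}^{-1}$ lies in $[1,d]$, so bisection finds $\beta_t$ to accuracy
$\varepsilon$ in $O(d\log(d/\varepsilon))$ operations. With $\varepsilon$ inverse
polynomial in $dT$, as in their accounting, a round costs $\widetilde O(d)$.

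\section{Discussion}

\paragraph{The role of $q$.} The sparse scheme of \citet{KN19} is the case $q=\lambda$ of
ours. The last two bounds of Lemma~\ref{lem:sampling} show why it needs forced
exploration: its variance is small, but $\|B\|_F$ can be as large as
$1/\min_i\lambda_i$. Mixing the uniform distribution into $q$ cures this at no cost in
expected loss, because $\E[ww^\top]$ does not depend on $q$. It also makes a dense scheme
unnecessary. As a result, Corollary~\ref{cor:first-order} is attained in
$\widetilde O(d)$ time per round, whereas the implementation given for the dense
algorithm takes $\widetilde O(d^3)$.

\paragraph{The minimax rate.} Theorem~\ref{thm:main} is not optimal for losses of low
rank. Appendix~\ref{app:nuclear}, on which nothing above depends, shows that
length-squared sampling and the same potential also give a short proof of the upper bound
of \citet{BOS26}, with fewer logarithmic factors. We do not know how to run that variant
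in $\widetilde O(d)$ time per round. We have not revisited the lower bounds of either
paper.

\appendix

\section{The original algorithms}\label{app:original}

Both algorithms of \citet{KN19} use the update \eqref{eq:update}, so
Lemma~\ref{lem:potential} applies to them too. Let $\eta\le\frac1{2d}$, drop the index
$t$, and work in the eigenbasis of $W$.

\paragraph{Dense sampling.} With probability $\frac12$, this scheme plays $u_i$ with
$i\sim\lambda$ and sets $B=2\ell u_iu_i^\top$. Otherwise it plays $W^{1/2}v$ for a
uniform sign vector $v$ and sets $B=\ell(vv^\top-I)$. The estimate is
$\tL=W^{-1/2}BW^{-1/2}$. Let $N=W^{1/2}LW^{1/2}$. The first branch contributes the
diagonal of $N$ to $\E B$. In the second branch,
$\ell=\tr N+2\sum_{i<j}N_{ij}v_iv_j$, and the functions $1$ and $v_iv_j$ ($i<j$) are
orthonormal, so this branch contributes the rest of $N$. Hence $\E\tL=L$. Also,
$\|B\|_F^2$ equals $4\ell^2$ or $d(d-1)\ell^2$, both at most $d^2\ell^2$.
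Lemma~\ref{lem:potential} gives \eqref{eq:dense}.

\paragraph{Sparse sampling.} This is the scheme of Section~\ref{sec:sampling} applied to
$(V,\mu)$, where $V=(1-\gamma)W+\frac\gamma dI$ has eigenvalues $\mu_i$ and
$\gamma=\eta d\le\frac12$. Lemma~\ref{lem:sampling} gives $\E\tL=L$ and
$\E\|V^{1/2}\tL V^{1/2}\|_F^2\le d\|L\|_F^2$. Since $\lambda_i\le2\mu_i$, the matrix
$B=W^{1/2}\tL W^{1/2}$ satisfies $\E\|B\|_F^2\le4d\|L\|_F^2$. As in \citet{KN19},
$\mu_i^2\ge4(1-\gamma)\gamma\lambda_i/d\ge2\eta\lambda_i$, and so
$\|B\|_F\le\sqrt{\lambda_i\lambda_j}/(\mu_i\mu_j)\le\frac1{2\eta}$. Playing $V$ in place
of $W$ costs at most $2\gamma$ per round, so Lemma~\ref{lem:potential} gives
\[
\regret_T\le\frac{d\log T}\eta+4\eta d\sum_{t=1}^T\E\|L_t\|_F^2+2\eta dT+2 .
\]
The original proof also produces the term $2\eta dT$. The factor $T$ is missing from the
printed statement \eqref{eq:sparse}, and it is needed for this algorithm. Indeed, for
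$\eta=\frac1{2d}$ and $L_t=-uu^\top/32$, forced exploration costs at least $T/128$, while
the right side of \eqref{eq:sparse} is $T/256+O(d^2\log T)$. Algorithm~1 with
$\alpha=\frac14$ satisfies \eqref{eq:sparse} as printed.

\section{A nuclear-norm bound}\label{app:nuclear}

Here we borrow from \citet{BOS26} the idea of exploring nested top eigenspaces. We keep
the iterate positive definite by adding a second-order term to the update, a device also
used in variational inference \citep{LSK20}.

\paragraph{Algorithm 2.} Start from $W_1=I/d$. In round $t$, work in an eigenbasis of
$W=W_t$ with $\lambda_1\ge\dots\ge\lambda_d$. Put $K=W^{-1}$, $\lambda_{d+1}=0$ and
$\delta_k=\lambda_k-\lambda_{k+1}$. Draw $k\in[d]$ and
$a,b\in\{-1,1\}^k\times\{0\}^{d-k}$ with joint probability
$\delta_k4^{-k}\|a+b\|^2/2$. Play $w=(a+b)/\|a+b\|$ and observe $\ell$. Define an upper
triangular matrix by $Y_{ij}=c_{ij}\,\ell\,a_ib_j$, where $c_{ij}$ is $1$, $\frac12$ or
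$0$ according as $i<j$, $i=j$ or $i>j$. Set
\[
M=(I+\eta Y)K(I+\eta Y)^\top,\qquad W_{t+1}=(M+\beta_tI)^{-1},
\]
where $\beta_t$ makes $W_{t+1}$ a positive definite density matrix.

\begin{theorem}\label{thm:nuclear}
Let $\|\cdot\|_*$ denote the nuclear norm. For $0<\eta\le1$, Algorithm~2 satisfies
\[
\regret_T\le\frac{d\log T}\eta+120\,\eta\log(ed)\sum_{t=1}^T\E\|L_t\|_*^2+2 .
\]
If $\|L_t\|_*\le\rho$ for all $t$, where $\rho\ge1$, a suitable $\eta$ gives
$\regret_T=O\bigl(\rho\sqrt{dT\log(ed)\log T}\bigr)$.
\end{theorem}

\begin{proof}
Fix a round and write $\E$ for $\E_t$. Let $\mathsf E_k$ denote the average over
independent \emph{uniform} $a,b\in\{-1,1\}^k\times\{0\}^{d-k}$, and let
$P_k=\mathsf E_k[aa^\top]$ be the projection on the first $k$ coordinates. Then
$\sum_k\delta_k\mathsf E_k[\frac12(a+b)(a+b)^\top]=\sum_k\delta_kP_k=W$. As before, this
shows that the probabilities sum to one and that $\E[ww^\top]=W$. Since $a$ and $b$ are
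centered under $\mathsf E_k$,
\[
\E[\ell\,ab^\top]=\sum_k\delta_k\,\mathsf E_k\bigl[\tfrac12(a+b)^\top L(a+b)\,ab^\top\bigr]
=\sum_k\delta_kP_kLP_k .
\]
For $i\le j$, entry $(i,j)$ of this matrix is $\lambda_jL_{ij}$. Hence
$\E[YK+KY^\top]=L$ and $\E[2\tr Y]=\ip{W}{L}$.

Take $U$ and $\Phi$ as in Lemma~\ref{lem:potential}. The matrix $I+\eta Y$ is triangular
with diagonal entries at least $\frac12$. Thus $M\succ0$, and
$\Phi(W_{t+1}^{-1})\le\Phi(M)$ as in that lemma. By \eqref{eq:log},
$\log\det M-\log\det K=2\sum_i\log(1+\eta Y_{ii})\ge2\eta\tr Y-\eta^2k\ell^2/2$.
Therefore
\begin{equation}\label{eq:step2}
\eta\ip{W-U}{L}\le\Phi(K)-\E\Phi(W_{t+1}^{-1})
+\eta^2\,\E\bigl[\ip{U}{YKY^\top}+k\ell^2/2\bigr].
\end{equation}

To bound the last term, we show that for every fixed $v$ with $\|v\|\le1$,
\begin{equation}\label{eq:moment}
\mathsf E_k\bigl[\tfrac12\|a+b\|^2\,\ell^2\,(v^\top a)^2\bigr]\le\frac{C}{k+1},
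\qquad C=120\|L\|_*^2,
\end{equation}
where the integrand is zero if $a+b=0$. Under $\mathsf E_k$, the set
$S=\{i\le k:a_i=b_i\}$ is uniform and independent of $a$. We have $a+b=2a_S$, where $a_S$
agrees with $a$ on $S$ and vanishes elsewhere. For nonempty $S$, the integrand is
$2(a_S^\top La_S)^2(v^\top a)^2/|S|$. If $L=\sum_m\sigma_my_my_m^\top$ is an
eigendecomposition, Cauchy--Schwarz gives
$(a_S^\top La_S)^2\le\|L\|_*\sum_m|\sigma_m|(y_m^\top a_S)^4$. A sum of independent signs
whose coefficient vector has norm at most one has sixth moment at most $15$, by termwise
comparison with a Gaussian. So H\"older's inequality gives
$\mathsf E_k[(y_m^\top a_S)^4(v^\top a)^2\mid S]\le15$. Finally, $1/|S|\le2/(|S|+1)$ and
$\mathsf E_k[1/(|S|+1)]=(2-2^{-k})/(k+1)$. Together these prove \eqref{eq:moment}.

For a unit vector $v$, we have
$v^\top YKY^\top v=\ell^2\sum_{j\le k}\lambda_j^{-1}\bigl(\sum_ic_{ij}v_ia_i\bigr)^2$.
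By \eqref{eq:moment} and $\sum_{k\ge j}\delta_k=\lambda_j$,
\[
\E[v^\top YKY^\top v]\le\sum_{j=1}^d\frac1{\lambda_j}\sum_{k\ge j}\frac{C\delta_k}{k+1}
\le\sum_{j=1}^d\frac{C}{j+1}\le C\bigl(\tfrac12+\log d\bigr).
\]
The same bound holds for $\E\ip{U}{YKY^\top}$, since $U$ is a convex combination of
matrices $vv^\top$. Taking $v$ to be the first basis vector in \eqref{eq:moment} gives
$\E[k\ell^2/2]\le\frac C2\sum_k\delta_k\le\frac C2$. The last term of \eqref{eq:step2} is
thus at most $\eta^2C\log(ed)$, and summing as in Lemma~\ref{lem:potential} proves the
first claim. For the second, take
$\eta=\min\bigl\{1,\sqrt{d\log T/(\rho^2T\log(ed))}\bigr\}$. If $\eta=1$, then
$T\le d\log T$ and $\regret_T\le2T\le2\sqrt{dT\log T}$. Otherwise, substitute $\eta$ in
the first claim.
\end{proof}

\end{document}
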